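# PERTURBATIONS OF AUTOMATICALLY OPEN CONVEX RELATIONS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A convex relation into a Banach space which is invariant under a closed generating cone is open on the core of its range, even if its graph is not closed. We characterize the bounded linear perturbations for which the Lyusternik–Graves estimate holds for all such relations. Every operator qualifies exactly when the cone has interior. Every compact operator qualifies exactly when the finite subsets of the unit ball have upper bounds of uniformly bounded norm. On $\ell_2$ with its usual cone, the continuum hypothesis implies that precisely the Hilbert–Schmidt operators qualify, but this description is independent of ZFC.

## 1. Preliminaries

Throughout, $X$ is a real normed space, $Y$ is a real Banach space, and $B$ is the closed unit ball of either. Operators are bounded and linear. We fix a closed convex cone $S\subset Y$ with $S-S=Y$, write $y\le z$ for $z-y\in S$, and denote the dual cone by $S^+$.

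A relation $H\colon X\to Y$ is *convex* if its graph is convex, and a *convex process* if its graph is a convex cone. It is *$S$-invariant* if $H(x)-S\subset H(x)$ for all $x$. Its range is $R(H)$. A point $y$ lies in the *core* of a set $C$ when $C-y$ is absorbing. We start from the following result.

**THEOREM 1.1** (Borwein [2, Theorem 2.2(a) and Corollary 2.11]).

(a) *If $H$ is convex and $S$-invariant, and $y_0\in H(x_0)\cap\operatorname{core}R(H)$, then $H(x_0+rB)$ is a neighborhood of $y_0$ for every $r>0$.*

(b) *If $V\subset Y$ is absorbing, then $V-S$ is a neighborhood of zero.*

For $y_0\in H(x_0)$, the *rate of openness* is
$$\operatorname{sur}(H;x_0,y_0):=\sup\{c\ge0\mid y_0+crB\subset H(x_0+rB)\text{ for all small }r>0\}.$$
In (a) this rate is positive, by convexity.

For convex relations with closed graph between Banach spaces, openness is also stable. If $g$ is Lipschitz with constant $\lambda$ near $x_0$, the Lyusternik–Graves theorem gives
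$$\operatorname{sur}(H+g;x_0,y_0+g(x_0))\ge\operatorname{sur}(H;x_0,y_0)-\lambda; \tag{1.1}$$
see [3, 4, 6, 8]. We ask which perturbations satisfy (1.1) when invariance takes the place of closedness. Not all of them do.

**EXAMPLE 1.2.** Let $X=Y=\ell_2\times\ell_2$, ordered coordinatewise. Let $K$ consist of the pairs $(a,b)\in S$ such that, for each $\varepsilon>0$, eventually $a_n\le\varepsilon b_n$. Put $H(x):=x-S$ on $K$ and $H(x):=\emptyset$ elsewhere. A square summable sequence remains so after multiplication by a suitable sequence tending to infinity. Hence the $S$-invariant convex process $H$ is onto, and so open.

Let $T(a,b):=(-b,0)$. For every $t>0$, each member of $R(H+tT)$ has an eventually nonpositive first component. Thus $H+tT$ is not open at zero. □

The answer involves ideals. For $u\in S$, let $Y_u:=\bigcup_n[-nu,nu]$ be the *principal ideal* of $u$. An *ideal* is a linear subspace $J$ with $J=\bigcup\{Y_u\mid u\in J\cap S\}$. It need not be closed, and it contains every point lying between two of its points. The ideal *generated* by $D\subset S$ is the union of the $Y_u$ over finite sums $u$ of members of $D$. In particular, $S$ generates $Y$. Since $S$ is closed, sums of the form $\sum2^{-n}u_n/(1+\|u_n\|)$ show that
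$$\text{every countable subset of }Y\text{ lies in a principal ideal.} \tag{1.2}$$

## 2. The main result

**DEFINITION 2.1.** An operator $T\colon X\to Y$ is *admissible* if
$$\operatorname{sur}(H+tT;x_0,y_0+tTx_0)\ge\operatorname{sur}(H;x_0,y_0)-|t|\,\|T\| \tag{2.1}$$
for every $S$-invariant convex relation $H\colon X\to Y$, every $(x_0,y_0)$ in its graph, and every real $t$.

**THEOREM 2.2.** *For an operator $T\colon X\to Y$, the following are equivalent.*

(a) *$T$ is admissible.*

(b) *For each $S$-invariant convex process $H\colon X\to Y$ with $H(B)=Y$, there is some $t>0$ for which $H+tT$ is onto.*

(c) *Whenever $Y$ is the union of a chain of ideals, one of these ideals contains $T(X)$.*

The processes in (b) have infinite rate of openness. So either the classical estimate holds in full, or all positive multiples of $T$ destroy the surjectivity of a single such process.

**PROOF.** (a)⇒(b). By (2.1), the cone $R(H+T)$ is a neighborhood of zero.

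(b)⇒(c). Let $\mathcal J$ be a chain of ideals covering $Y$, none of which contains $T(X)$. Then $S\ne Y$, and we fix $v\notin-S$.

For each $J\in\mathcal J$ there is an $x$ with $Tx\notin J+S$. Indeed, if $Tx$ and $-Tx$ both lie in $J+S$, then $Tx$ lies between two points of $J$, and hence in $J$. Choose $J_\alpha\in\mathcal J$ and $x_\alpha\in X$ by transfinite recursion, for as long as possible, so that
$$v\in J_\alpha,\qquad J_\beta\cup\{Tx_\beta\}\subset J_\alpha\quad(\beta<\alpha),\qquad Tx_\alpha\notin J_\alpha+S. \tag{2.2}$$
The $J_\alpha$ increase strictly, so the recursion stops. As $\mathcal J$ covers $Y$, it stops at a limit ordinal. No member of $\mathcal J$ then contains all the $J_\alpha$, so each member lies in one of them. Therefore $\bigcup J_\alpha=Y$.

Let the graph of $H$ consist of all points
$$\Big(\sum_{\alpha\in F}\lambda_\alpha x_\alpha,\ \sum_{\alpha\in F}j_\alpha-s\Big),$$
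where $F$ is finite, $\lambda_\alpha>0$, $j_\alpha\in J_\alpha$ and $s\in S$. Then $H$ is an $S$-invariant convex process. Since $J_\alpha\subset H(\lambda x_\alpha)$ for all $\lambda>0$, we have $H(B)=Y$.

Suppose that $v\in R(H+tT)$ for some $t>0$, so that
$$v=\sum_{\alpha\in F}(j_\alpha+t\lambda_\alpha Tx_\alpha)-s.$$
The set $F$ is nonempty because $v\notin-S$. For its largest element $\alpha$ we obtain $Tx_\alpha\in J_\alpha+S$, contrary to (2.2). Thus (b) fails.

(c)⇒(a). We first prove that
$$\text{a dense convex cone }K\supset-S\text{ with }K+T(X)=Y\text{ equals }Y. \tag{2.3}$$
Suppose $v\notin K$, and let $L\supset K$ be a convex cone which is maximal subject to $v\notin L$. If neither $y$ nor $-y$ were in $L$, maximality would give $v=l+\lambda y=l'-\mu y$ with $l,l'\in L$ and $\lambda,\mu>0$. Eliminating $y$ would put $v$ in $L$. Hence $L\cup-L=Y$.

For $u\in S$ let
$$D_u:=\{s\in S\mid s-nu\in L\text{ for some integer }n\ge1\}.$$
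This set contains $u$ and is closed under addition. Moreover, $D_u\subset D_{u'}$ if $u-u'\in L$. The ideals generated by the $D_u$ therefore form a chain covering $Y$. By (c) there is a $u$ such that every $Tx$ lies below some $s\in D_u$.

Write an arbitrary $y\in Y$ as $k+Tx$ with $k\in K$. For suitable $s$ and $n$,
$$y-nu=k+(Tx-s)+(s-nu)\in L.$$
Thus $u+L$ is absorbing. As $L-S=L$, Theorem 1.1(b) shows that $L$ has interior. But a dense convex set with interior is the whole space. This contradiction proves (2.3).

Since (c) passes to multiples of $T$, we need only consider $t=1$. Translate so that $x_0=0$ and $y_0=0$. Suppose that $crB\subset H(rB)$, where $c>\|T\|$ and $r>0$, and put $C:=(H+T)(rB)$. Then $C$ is convex, $0\in C=C-S$, and
$$crB\subset C-T(rB). \tag{2.4}$$
It follows that $\sup\varphi(C)\ge(c-\|T\|)r$ for every functional $\varphi$ of norm one. By separation,
$$(c-\|T\|)rB\subset\operatorname{cl}C. \tag{2.5}$$
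By (2.4) and (2.5), the cone generated by $C$ satisfies the hypotheses of (2.3). So $C$ is absorbing, and has interior by Theorem 1.1(b). Consequently $\operatorname{int}\operatorname{cl}C=\operatorname{int}C$, and (2.5) gives (2.1). □

**REMARK 2.3.** The argument does not need $r$ to be small. If $T$ is admissible, $H$ and $(x_0,y_0)$ are as in Definition 2.1, and $y_0+crB\subset H(x_0+rB)$, then $(H+tT)(x_0+rB)$ contains the open ball of radius $(c-|t|\|T\|)r$ about $y_0+tTx_0$.

**COROLLARY 2.4.** *If $\operatorname{int}S\ne\emptyset$, every operator into $Y$ is admissible. If $\operatorname{int}S=\emptyset$, the identity of $Y$ is not admissible.*

**PROOF.** If $u\in\operatorname{int}S$, then $Y=Y_u$, and Theorem 2.2(c) is immediate. Conversely, if $Y=Y_u$, then $u-S$ is absorbing, so $u\in\operatorname{int}S$ by Theorem 1.1(b). Thus, when $S$ has no interior, the least cardinality $\kappa$ of a set generating $Y$ as an ideal is infinite. Enumerate such a set in type $\kappa$. Its proper initial segments generate a chain of proper ideals covering $Y$. □

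Following [9], we call $T$ *majorizing* if $T(B)\subset[-u,u]$ for some $u\in S$. We write CH for the continuum hypothesis.

**COROLLARY 2.5.** (a) *Every majorizing operator is admissible.*

(b) *Assume CH. If $X$ is complete and $Y$ has cardinality at most $2^{\aleph_0}$, for example if $Y$ is separable, then every admissible operator is majorizing.*

(c) *Assume CH. An operator on $\ell_2$, with its usual cone, is admissible if and only if it is Hilbert–Schmidt.*

**PROOF.** (a) The range lies in a principal ideal, so Theorem 2.2(c) holds.

(b) List $S$ in a sequence of length $\omega_1$. The proper initial segments generate a chain of ideals covering $Y$. By (1.2), each of these lies in a principal ideal. Hence $T(X)\subset Y_u$ for some $u$. The closed, convex, symmetric set $T^{-1}[-u,u]$ is then absorbing, and so is a neighborhood of zero by Baire's theorem.

(c) Here $\sup_{x\in B}|(Tx)_n|=\|T^*e_n\|$. Thus $T$ is majorizing exactly when $\sum\|T^*e_n\|^2<\infty$. □

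Part (a) has a nonlinear extension, in which invariance lets us stop the iteration of Graves [6] after finitely many steps.

**PROPOSITION 2.6.** *Let $H$ be convex and $S$-invariant, with $y_0\in H(x_0)$. Let $g\colon X\to Y$ be Lipschitz with constant $\lambda$ on a neighborhood $U$ of $x_0$. Suppose there is $u\in S$ such that, for each $\varepsilon>0$, there is $\eta>0$ with*
$$g(x)-g(x')\le\varepsilon u\qquad(x,x'\in U,\ \|x-x'\|<\eta).$$
*Then* (1.1) *holds, whatever the norm of $u$.*

**PROOF.** Take $x_0=0$ and $y_0=g(0)=0$. Let $\lambda<c<c'<\operatorname{sur}(H;0,0)$, and choose $\rho>0$ with $c'\rho B\subset H(\rho B)$. Choose $\delta>0$ with $\delta B\subset U$ and $c(\rho+\delta)\le c'\rho-\delta$.

We use Robinson's estimate [8]: if $z\in H(x)$ and $\|x\|,\|w\|\le\delta$, then
$$w\in H(x')\quad\text{for some }x'\text{ with }\|x'-x\|\le\|w-z\|/c. \tag{2.6}$$
To verify it, let $d:=\|w-z\|>0$ and $a:=c'\rho-\delta$. The point $w+a(w-z)/d$ lies in $H(x^*)$ for some $x^*\in\rho B$. By convexity, $x':=x+d(x^*-x)/(d+a)$ will do.

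Let $\max(r,cr)\le\delta$ and $\|y\|<(c-\lambda)r$. Choose $\varepsilon>0$ so that $y':=y+\varepsilon u$ satisfies the same bound. Starting from $\xi_0=0$, use (2.6) to obtain
$$y'-g(\xi_n)\in H(\xi_{n+1}),\qquad\|\xi_{n+1}-\xi_n\|\le(\lambda/c)^n\|y'\|/c.$$
The induction continues because $\|\xi_n\|<r$ and $\|y'-g(\xi_n)\|\le cr$. For large $n$ we have $g(\xi_n)-g(\xi_{n+1})\le\varepsilon u$, that is, $y-g(\xi_{n+1})\le y'-g(\xi_n)$. Invariance gives $y\in(H+g)(\xi_{n+1})$. □

This applies on $L_2[0,1]$ to $g(x)(s)=\int k(s,\tau)\psi(x(\tau))\,d\tau$, where $k$ is square integrable and $\psi$ is Lipschitz. One takes $u(s):=\|k(s,\cdot)\|_2$.

## 3. Compact perturbations

No set-theoretic hypothesis is used in this section.

**THEOREM 3.1.** *The following are equivalent.*

(a) *Every compact operator from a normed space into $Y$ is admissible.*

(b) *Every compact operator from $\ell_1$ into $Y$ is admissible.*

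(c) *There is $M$ such that each finite subset of the unit ball of $Y$ has an upper bound of norm at most $M$.*

Condition (c) holds in $c_0$. It fails in every infinite-dimensional $L_p$ with $1\le p<\infty$.

**PROOF.** Clearly (a) implies (b).

(c)⇒(a). By Corollary 2.5(a), it suffices to recall why compact sets are order bounded (compare [11]). Such a set lies in the closed convex hull of a null sequence $(y_n)$. Split the sequence into finite blocks so that, after the initial block, the $k$th lies in $2^{-k}B$. By (c) there are $u_k\in S$, with summable norms, such that $\pm y_n\le u_k$ on the $k$th block. For $u:=\sum u_k$, the closed convex set $[-u,u]$ contains every $y_n$.

(b)⇒(c). Suppose that (c) fails. By Theorem 1.1(b), $(S\cap B)-S$ is a neighborhood of zero. So for each $k\ge1$ there is a finite set $F\subset S\cap B$ with no upper bound of norm at most $2^{k^2}+1$. The point $(y)_{y\in F}$ of $Y^F$ lies outside the closure of the convex set
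$$\{(u-s_y)_{y\in F}\mid\|u\|\le2^{k^2},\ s_y\in S\},$$
since sufficiently small errors can be dominated by members of $S$ whose sum has norm at most one. Separation gives functionals $\varphi_y\in S^+$ with $\sum\varphi_y(y)>\sum\varphi_y(u)$ whenever $\|u\|\le2^{k^2}$. Let $\Phi_k$ be the set of nonzero $\varphi_y$. Then
$$\|u\|\le2^{k^2}\ \Longrightarrow\ \varphi(y)>\varphi(u)\text{ for some }y\in S\cap B,\ \varphi\in\Phi_k. \tag{3.1}$$

As $S$ is generating, some $w\in S\cap B$ has $\varphi(w)>0$ for all $\varphi\in\Phi_k$. The image of $S\cap B$ in $\mathbf R^{\Phi_k}$ is totally bounded. Lifting a fine finite net and adding $w$, we get a finite set $D_k\subset S\cap2B$ such that
$$\text{for each }s\in S\cap B\text{ there is }d\in D_k\text{ with }\varphi(s)\le\varphi(d)\text{ for all }\varphi\in\Phi_k. \tag{3.2}$$
Index the basis of $\ell_1$ by the pairs $(k,d)$ with $d\in D_k$, and set $Te_{k,d}:=2^{-k}d$. This operator is compact. We show that it is not admissible.

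For $n\in\mathbf Z$, let $Z_n$ consist of the sequences $z=(z_k)$ in $S$ with $\|z_k\|=O(4^{nk})$. Write $z\preceq z'$ if there is $C>0$ such that $\varphi(z_k)\le C\varphi(z'_k)$ for all $k$ and all $\varphi\in\Phi_k$. Say that a set $A$ *dominates* $Z_n$ if each $z\in Z_n$ satisfies $z\preceq z'$ for some finite sum $z'$ of members of $A$. For $n\ge0$, let $\kappa_n$ be the least cardinality of a subset of $Z_n$ which dominates $Z_0$.

Each $\kappa_n$ is infinite. Otherwise a single $z\in Z_n$ would dominate $Z_0$. But for large $k$, (3.1) gives $y_k\in S\cap B$ and $\varphi_k\in\Phi_k$ with $\varphi_k(y_k)>k\varphi_k(z_k)$.

The cardinals $\kappa_n$ are nonincreasing, so we may fix $n$ with $\kappa_n=\kappa_{n+1}=:\kappa$. Multiplication by $(4^{-k})$ carries each $Z_m$ onto $Z_{m-1}$ and preserves $\preceq$. Hence
$$\text{no subset of }Z_n\text{ of cardinality less than }\kappa\text{ dominates }Z_{-1}. \tag{3.3}$$

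Let $\{z^\alpha\mid\alpha<\kappa\}\subset Z_n$ dominate $Z_0$. Let $P_\alpha$ consist of those $u\in S$ for which the constant sequence $(u)$ is $\preceq$ a finite sum of the $z^\beta$ with $\beta<\alpha$. The ideals $J_\alpha$ generated by the $P_\alpha$ form a chain covering $Y$, and $J_\alpha\cap S=P_\alpha$.

Suppose that $T(\ell_1)\subset J_\alpha$. Given $z\in Z_{-1}$, use (3.2) to choose $d_k\in D_k$ with $z\preceq(4^{-k}d_k)$. Then $e:=\sum4^{-k}d_k$ lies in $T(\ell_1)\cap S\subset P_\alpha$, and $z\preceq(e)$. So $\{z^\beta\mid\beta<\alpha\}$ dominates $Z_{-1}$, contrary to (3.3). By Theorem 2.2, $T$ is not admissible. □

**PROPOSITION 3.2.** *An operator $T$ from a Banach space $X$ into $c_0$, with its usual cone, is admissible if and only if it is compact.*

**PROOF.** Sufficiency follows from Theorem 3.1. If $T$ is not compact, there is $\delta>0$ such that the functionals $v_n(x):=(Tx)_n$ satisfy $\|v_n\|>\delta$ for all $n$ in an infinite set $A$. For $u\in S$, define $\hat u\in S$ by
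$$u_n^*:=2^{-n}+\sup_{m\ge n}u_m,\qquad\hat u_n:=1/\log(2+1/u_n^*).$$

Given $y\in c_0$, choose $n_1<n_2<\cdots$ in $A$ with $|y_n|\le1/k$ for $n\ge n_k$. Take $z_k\in B$ with $v_{n_k}(z_k)\ge\frac34\|v_{n_k}\|$. Choosing signs successively, we obtain $x=\sum\pm3^{-k}z_k$ with $|v_{n_k}(x)|\ge3^{-k}\delta/4$ for all $k$. If $Tx\in Y_u$, there is therefore $c>0$ with $\hat u_n\ge c/k$ for $n_k\le n<n_{k+1}$. Thus $y\in Y_{\hat u}$.

It follows that if $D$ generates an ideal containing $T(X)$, then $c_0$ is generated by at most $\max(|D|,\aleph_0)$ vectors. The least cardinality $\kappa$ of a generating set for $c_0$ is uncountable, by (1.2). So no member of the chain constructed in Corollary 2.4 contains $T(X)$. □

## 4. An independence result

We now show that neither the restriction on the size of $Y$ nor CH can be dropped from Corollary 2.5(b).

**LEMMA 4.1.** *Suppose that $T(X)$ is covered by $\aleph_1$ principal ideals, and that any $\aleph_1$ points of $T(X)$ lie in one principal ideal. Then $T$ is admissible.*

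**PROOF.** Let $\mathcal J$ be a chain of ideals covering $Y$. There are $J_\xi\in\mathcal J$, $\xi<\omega_1$, which together cover $T(X)$. If none of them contains $T(X)$, choose $e_\xi\in T(X)\setminus J_\xi$. Some $J\in\mathcal J$ contains all the $e_\xi$. It is contained in no $J_\xi$, so it contains them all. Hence $T(X)\subset J$. □

**EXAMPLE 4.2.** Let $Y$ consist of the continuous functions on the plank $[0,\omega_1]\times[0,\omega_2]$ which vanish at $(\omega_1,\omega_2)$, with the pointwise order. Let $X$ consist of those which vanish off $[0,\omega_1)\times[0,\omega_2)$, and let $T$ be the inclusion.

Each member of $X$ is supported in a rectangle $[0,\alpha]\times[0,\beta]$ with $\alpha<\omega_1$ and $\beta<\omega_2$. The indicators of the strips $[0,\alpha]\times[0,\omega_2]$ and $[0,\omega_1]\times[0,\beta]$ verify the two hypotheses of Lemma 4.1. So $T$ is admissible. It is not majorizing, since an upper bound for $T(B)$ would be at least $1$ on a dense subset of the plank. □

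In $\ell_2$, such a configuration can be obtained by forcing. Define integers recursively, for $k\ge0$, by
$$\pi_k:=2^{\sum_{j<k}N_j},\qquad h_k:=(2\pi_k)^{k+1},\qquad r_k:=8^kh_k,$$
$$f_k:=2^{r_k},\qquad b_k:=f_k^{(k+1)h_k^k},\qquad N_k:=r_kb_k^k.$$
Split $\mathbf N$ into consecutive intervals $I_k$ of length $N_k$, and define $T_0$ on $\ell_2$ by
$$(T_0x)_i:=N_k^{-1/2}x_i\qquad(i\in I_k).$$
This operator is compact and is not Hilbert–Schmidt.

**THEOREM 4.3.** *Give $\ell_2$ its usual cone. Under CH, $T_0$ is not admissible. Every model of ZFC + CH has a forcing extension in which $T_0$ is admissible. Thus ZFC, if consistent, does not decide whether the admissible operators on $\ell_2$ are exactly the Hilbert–Schmidt operators.*

We quote two iteration theorems. Call a forcing *narrow* if it is proper, $\omega^\omega$-bounding, and $(f^{h^m},h^{1/m})$-bounding for each integer $m\ge1$. The last condition means that for each sequence of natural numbers $x(k)<f_k^{h_k^m}$ in the extension, there is a ground model sequence of sets $W_k$ with $|W_k|\le h_k^{1/m}$ and $x(k)\in W_k$ for all $k$.

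**(I)** A countable support iteration of narrow forcings is narrow. This is Shelah's preservation theorem for $(f,g)$-bounding [10, Chapter VI, §2]; see also [1, §7.2].

**(II)** Under CH, a countable support iteration of length $\omega_2$ of proper forcings, each of size at most the continuum, preserves $\aleph_1$ and $\aleph_2$. Each real in the extension appears at a stage before $\omega_2$ [10, Chapter III, §4].

Consider sequences of subsets of the intervals $I_k$. Call $a=(a_k)$ *thin* if $|a_k|\le4^k$ for all $k$, and $w=(w_k)$ *small* if $|w_k|\le2^{-k}N_k$ for all $k$. Say that $w$ *captures* $a$ if $a_k\subset w_k$ for all large $k$.

**LEMMA 4.4.** *There is a narrow forcing, of size at most the continuum, which adds a small sequence capturing every thin sequence of the ground model.*

**PROOF.** We use trees with norms, of the kind treated in [1, §7.3]. Let $\Sigma_k$ be the family of subsets of $I_k$ with at most $b_k^k$ elements. For $A\subset\Sigma_k$, let $\mu(A)$ be the least size of a subset of $I_k$ contained in no member of $A$. Put $\operatorname{nor}A:=\log_{b_k}\mu(A)$, so that $\operatorname{nor}\Sigma_k\ge k$. Since $\mu$ is subadditive,
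$$\text{if }A\text{ is split into at most }b_k\text{ parts, one has norm at least }\operatorname{nor}A-1. \tag{4.1}$$
Also $\mu\{w\in A\mid a\subset w\}\ge\mu(A)-|a|$, and $b_k\ge2\cdot4^k$. Therefore
$$\operatorname{nor}\{w\in A\mid a\subset w\}\ge\operatorname{nor}A-1\quad\text{if }|a|\le4^k\text{ and }\operatorname{nor}A\ge1. \tag{4.2}$$

A condition is a nonempty tree $p$, without terminal nodes, of finite sequences $\sigma$ with $\sigma(k)\in\Sigma_k$, such that
$$\nu_k(p):=\min\{\operatorname{nor}p(\sigma)\mid\sigma\in p,\ |\sigma|=k\}\longrightarrow\infty.$$
Here $p(\sigma):=\{w\mid\sigma^\frown w\in p\}$. Smaller trees are stronger. We write $p^\sigma$ for the set of nodes of $p$ comparable with $\sigma$. There are at most $\pi_k$ nodes of length $k$.

The generic branch is small. Given a thin sequence, (4.2) lets us prune any condition, from some level on, so that all its branches capture that sequence. It remains to prove narrowness.

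*Step 1.* Let $D$ be dense and open, let $d\ge0$, and suppose that $\nu_k(p)\ge d+1$ for $k\ge n$. We find a condition $q\subset p$, with the same nodes of length at most $n$, such that $\nu_k(q)\ge d$ for $k\ge n$ and $q^\tau\in D$ for all sufficiently long $\tau\in q$.

Call $\sigma\in p$ with $|\sigma|\ge n$ *good* if some condition $q\subset p^\sigma$ has $\nu_k(q)\ge d$ for $k\ge|\sigma|$, and has $q^\tau\in D$ for all sufficiently long $\tau\in q$. If the good immediate successors of $\sigma$ have norm at least $d$, the finite union of their witnesses shows that $\sigma$ is good. So, by (4.1), the bad immediate successors of a bad node $\sigma$ have norm at least $\operatorname{nor}p(\sigma)-1$.

A bad $\sigma$ would thus give a condition $p'\subset p^\sigma$ whose nodes of length at least $|\sigma|$ are all bad. Take $q\subset p'$ in $D$. For a long enough $\tau\in q$, the condition $q^\tau$ shows that $\tau$ is good, a contradiction. Hence all nodes of length $n$ are good, and the union of their witnesses is as required.

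*Step 2.* Let $D_0,D_1,\dots$ be dense and open, and let $p_0$ be a condition. Given $p_j$, choose $n_j$, larger than its predecessors, with $\nu_k(p_j)\ge j+1$ for $k\ge n_j$. Obtain $p_{j+1}$ from Step 1 with $D=D_j$, $d=j$ and $n=n_j$. Then $q:=\bigcap p_j$ satisfies $\nu_k(q)\ge j$ for $n_j\le k<n_{j+1}$, so it is a condition. For each $j$, finitely many members $p_{j+1}^\tau$ of $D_j$ are predense below $q$.

Taking $D_j$ to decide the $j$th value of a name proves $\omega^\omega$-bounding. For properness, let the $D_j$ enumerate the dense open sets of a countable elementary submodel containing $p_0$, and carry out each step inside that model.

*Step 3.* Let $p$ force $\dot x(k)<f_k^{h_k^m}$ for all $k$. By Step 2, we may assume there are increasing integers $n_k>k$ such that $p^\tau$ decides $\dot x(0),\dots,\dot x(k)$ whenever $|\tau|=n_k$. For $k\ge m$, this string has at most $b_k$ possible values.

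Fix $M\ge m$. Label each node of length $n_M$ with the value it decides for $(\dot x(0),\dots,\dot x(M))$. Now work down through the levels $j=n_M-1,\dots,m$. At a node $\sigma$ of length $j$, classify the immediate successors by the first $\min(j,M)+1$ entries of their labels. By (4.1), we may keep just one class, losing at most $1$ in norm. Label $\sigma$ with the common entries.

The resulting condition $q_M$ has $\nu_k(q_M)\ge\nu_k(p)-1$ for all $k$. For $m\le k\le M$ it has the following property:

(∗) If $\tau,\tau'$ are nodes of length $n_k$ with the same first $k$ entries, then $p^\tau$ and $p^{\tau'}$ decide the same value for $\dot x(k)$.

The levels are finite, so a subsequence of the $q_M$ stabilizes level by level to a tree $q$. This tree satisfies the same norm bounds, and satisfies (∗) for every $k\ge m$. It is therefore a condition which leaves at most $\pi_k\le h_k^{1/m}$ possibilities for $\dot x(k)$ when $k\ge m$. Strengthening $q$ to decide the first $m$ values finishes the proof. □

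**PROOF OF THEOREM 4.3.** The first assertion follows from Corollary 2.5(c). For the second, start from CH and iterate the forcing of Lemma 4.4, with countable support, $\omega_2$ times. We work in the final model. By (II), any $\aleph_1$ thin sequences belong to one intermediate model. So they are all captured by one small sequence.

We claim also that each thin sequence $a$ is captured by one of the $\aleph_1$ small sequences of the ground model. Divide $I_k$ into $r_k$ consecutive cells of equal size. There are $f_k$ possibilities for the set of cells which meet $a_k$. By (I), with $m=1$, this set belongs to a list of at most $h_k$ sets of cells, where the sequence of lists is in the ground model. Discard the sets with more than $4^k$ cells, and let $w_k$ be the union of the cells in those which remain. There are at most $4^kh_k=2^{-k}r_k$ such cells. Thus $w$ is small and captures $a$.

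For a small sequence $w$, define a strictly positive vector $u(w)\in\ell_2$ by
$$u(w)_i:=N_k^{-1/2}\big(2^{-k}+\mathbf 1_{w_k}(i)\big)\qquad(i\in I_k).$$
For $x\in B$, the sets $a_k:=\{i\in I_k\mid|x_i|>2^{-k}\}$ form a thin sequence. If $w$ captures it, then $|T_0x|\le u(w)$ in all but finitely many coordinates, so $T_0x\in Y_{u(w)}$. Both hypotheses of Lemma 4.1 follow, and $T_0$ is admissible. □

The relations which $T_0$ destabilizes under CH can never be as explicit as the one in Example 1.2.

**COROLLARY 4.5** (ZFC). *The estimate* (2.1) *holds for $T=T_0$ and every $S$-invariant convex relation $H\colon\ell_2\to\ell_2$ with analytic graph.*

**PROOF.** A failure gives, after translation, a relation with $0\in H(0)$ and numbers $t,c,r$ such that $crB\subset H(rB)$, together with a point $y\notin(H+tT_0)(rB)$ of norm less than $(c-|t|\|T_0\|)r$. These assertions, as well as convexity and invariance, are $\Pi^1_2$ in real parameters. By Shoenfield's absoluteness theorem [7, Theorem 25.20], they persist in forcing extensions. Force CH and then apply Theorem 4.3. In the resulting model they contradict Remark 2.3. □

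**REMARK.** (a) The use of widely separated parameters to control such covering properties independently follows Goldstern and Shelah [5].

(b) The stability theorems in [3, 4, 6, 8] assume a closed or complete graph and allow every small Lipschitz perturbation. For the relations of [2], Theorem 2.2 identifies the condition on the range of a linear perturbation which must take the place of that assumption. We have not characterized the allowable nonlinear perturbations, nor the operators which are allowable when only analytic graphs are considered.
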